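\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{deft}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\Lr}{\mathsf{L}}
\newcommand{\RL}{\mathcal{R}(\Lambda)}
\newcommand{\VL}{\mathcal{V}(\Lambda)}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}

\begin{document}

\title{A sharp comparison theorem for the flatness factors of a lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the different ways of measuring how close a Gaussian is to uniform modulo a lattice. We prove that for every lattice the R\'enyi divergence of order $\alpha\in(0,2]$ from the uniform distribution is non-increasing in $\alpha$, provided that the variance is adjusted to keep the R\'enyi entropy of the noise constant. In particular, the KL flatness factor at variance $\sigma^2$ controls the $L^\infty$ flatness factor at variance $e\sigma^2$, and the $L^1$ flatness factor does so at any larger variance. The constant $e$ is optimal. It follows that every sequence of lattices that is good for secrecy, for coding or for quantization has asymptotically minimal theta series. We also determine the capacity of the Gaussian channel under unscaled lattice decoding at every signal-to-noise ratio, and give a sharp bound for randomness extraction from non-Gaussian sources. Finally, for inverse polynomial error, we show that approximating the smoothing parameter within any constant factor larger than $\sqrt{e/2}$ has non-interactive statistical zero-knowledge proofs.
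\end{abstract}

\section{Introduction}

Lattice schemes for secret key generation and for the wiretap channel rely on the fact that a wide enough Gaussian becomes almost uniform when it is reduced modulo a lattice. The deviation from uniformity is called the flatness factor \cite{LLBS}, and the width at which it becomes small is the smoothing parameter of lattice-based cryptography \cite{MR}. Both were first defined with the $L^\infty$ distance, which can be computed from the theta series.

Secrecy, however, is measured by variational distance or by mutual information. Luzzi, Ling and Bloch \cite{LLB} studied the corresponding $L^1$ and Kullback-Leibler (KL) flatness factors. They showed that for suitable random lattices these vanish up to a volume-to-noise ratio (VNR) of $2\pi e$, whereas the $L^\infty$ flatness factor cannot vanish beyond $2\pi$ (see also \cite{DDRT}). This factor $e$ is the half nat that their protocol needs in order to reach the secret key capacity.

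For a given lattice much less is known. A small $L^\infty$ flatness factor implies a small $L^1$ flatness factor, but the former is the value of a density at one point, and it could be large for reasons that have no effect on a typical noise vector. It was therefore unclear how much is lost by designing lattices through their theta series. The same question arises in channel coding, where the theta series appears in the union bound.

Our main contribution is an inequality that holds for every lattice in every dimension, and shows that the loss never exceeds the one observed for random lattices. Writing $\epsilon_\Lambda$ and $\epsilon^{KL}_\Lambda$ for the $L^\infty$ and KL flatness factors, a special case reads
\begin{equation}\label{intro}
\log\big(1+\epsilon_\Lambda(\sqrt e\,\sigma)\big)\;\le\;\epsilon^{KL}_\Lambda(\sigma)\;\le\;\log\big(1+\epsilon_\Lambda(\sqrt2\,\sigma)\big).
\end{equation}
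The second inequality is the standard $L^2$ bound, and the first is new. Both constants are optimal. Thus the theta series locates the whole capacity curve of the mod-$\Lambda$ channel within $e/2\approx1.33$ dB. We obtain (\ref{intro}) from a monotonicity theorem for R\'enyi divergences, which gives the optimal constant between any two orders in $(0,2]\cup\{\infty\}$.

\subsubsection*{$L^1$ and $L^\infty$ smoothing}
The $L^1$ smoothing parameter was proposed for study in \cite{CDLP}. Saloff-Coste asked whether the $L^1$ and $L^2$ mixing times of Brownian motion on a flat torus are comparable \cite[Problem 11]{SC}, which amounts to comparing the two smoothing parameters. Dadush and Regev \cite[Section 7]{DR} derived a comparison up to a factor polylogarithmic in the dimension from the reverse Minkowski theorem, later proved in \cite{RS24}. We show that the worst ratio of the two parameters is bounded, and that it tends to exactly $\sqrt e$ as the error tends to zero.

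\subsubsection*{Good lattices}
It is observed in \cite{LLB} that goodness for secrecy, for coding and for quantization all involve the threshold $2\pi e$. We show that each of these properties forces the theta series of the lattice and of its dual to be minimal up to a factor $e^{o(n)}$, at all values of the parameter. Moreover, the dual of any AWGN-good sequence has vanishing $L^\infty$ flatness factor for all VNRs below $2\pi$. A tighter link between error probability and smoothing was asked for by Campello, Dadush and Ling \cite[Section IV-B]{CDL}. The converse implication, which they also ask about, is not addressed here.

\subsubsection*{Lattice decoding}
Loeliger \cite{Loeliger} showed that decoding to the nearest point of the infinite lattice achieves the rate $\frac12\log\mathrm{SNR}$, and conjectured that this cannot be improved. Erez and Zamir \cite{EZ} reached capacity by scaling the channel output first. For the decoder without scaling, we prove that the conjecture is true exactly when $\mathrm{SNR}\ge e$, and that time sharing is optimal below this value.

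\subsubsection*{Complexity of the smoothing parameter}
Approximating the smoothing parameter is known to be in SZK for the factor $2+o(1)$ \cite{CDLP}, and in its non-interactive subclass NISZK for the factor $O(\log n\sqrt{\log(1/\varepsilon)})$ \cite{APS}. For inverse polynomial $\varepsilon$, we obtain membership in NISZK for any constant factor above $\sqrt{e/2}\approx1.17$.

\subsubsection*{Relation to other techniques}
For binary linear codes, bounds of a similar kind follow from Samorodnitsky's inequality, by comparison with the erasure channel \cite{Sam,HSS,PB}. Our proof takes a different route. We differentiate in the order and in the variance together, as in Gross's proof of hypercontractivity \cite{Gross}. Salez \cite{Salez} used a related differential inequality to study cutoff. The estimate that we need is a logarithmic Sobolev inequality with the improved constant that Fathi, Indrei and Ledoux \cite{FIL} obtained for centered measures with a spectral gap, and we follow their semigroup argument. Our measures need not have such a gap. The new step is to condition on a second point of the same coset, which makes them symmetric and strongly log-concave. Duplicating variables in order to create a symmetry is a classical device \cite{Ginibre}, used for lattice Gaussians in \cite{RS17}.

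\subsubsection*{Organization}
Section \ref{sec:prelim} recalls the flatness factors and defines their R\'enyi version. In Section \ref{sec:main} we state and prove the comparison theorem. Section \ref{sec:app} contains the applications, together with a bound for pairs of nested lattices, and Section \ref{sec:concl} lists some open questions. Two facts about Gaussian channels are proved in the Appendix.

\section{Preliminaries on lattices and flatness factors}\label{sec:prelim}

\paragraph*{Notation}
Logarithms are natural. We write $\D(p\|q)$ for the KL divergence, $\mathbb H$ for entropy and $h$ for differential entropy. The symbol $\W$ denotes a standard Gaussian vector independent of all other variables.

All lattices have full rank in $\R^n$. A lattice $\Lambda$ has dual $\Lambda^*$, Voronoi region $\VL$ and volume $V(\Lambda)$, and $\RL$ denotes any fundamental region. Its VNR is $\gamma_\Lambda(\sigma)=V(\Lambda)^{2/n}/\sigma^2$. We set
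\[
f_\sigma(x)=\frac{e^{-\norm{x}^2/2\sigma^2}}{(2\pi\sigma^2)^{n/2}},\qquad
f_{\sigma,\Lambda}(x)=\sum_{\lambda\in\Lambda}f_\sigma(x+\lambda),\qquad
\Theta_\Lambda(\tau)=\sum_{\lambda\in\Lambda}e^{-\pi\tau\norm{\lambda}^2}.
\]
The function $f_{\sigma,\Lambda}$ is smooth, positive, even and $\Lambda$-periodic. Its Fourier coefficients are positive, so it is maximal at the origin.

\begin{deft}[Flatness factors \cite{LLBS,LLB}]
The $L^\infty$, $L^1$ and KL flatness factors are
\[
\epsilon_\Lambda(\sigma)=\max_x\big|V(\Lambda)f_{\sigma,\Lambda}(x)-1\big|,\quad
\epsilon^1_\Lambda(\sigma)=\int_{\RL}\Big|f_{\sigma,\Lambda}-\frac1{V(\Lambda)}\Big|,\quad
\epsilon^{KL}_\Lambda(\sigma)=\int_{\RL}f_{\sigma,\Lambda}\log\big(V(\Lambda)f_{\sigma,\Lambda}\big).
\]
For $0<\varepsilon<1$, the smoothing parameters $\eta_\varepsilon(\Lambda)$ and $\eta^1_\varepsilon(\Lambda)$ are the least $\sigma$ with $\epsilon_\Lambda(\sigma)\le\varepsilon$ and $\epsilon^1_\Lambda(\sigma)\le\varepsilon$ respectively.
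\end{deft}

Poisson summation gives \cite{LLBS}
\begin{equation}\label{poisson}
1+\epsilon_\Lambda(\sigma)=V(\Lambda)f_{\sigma,\Lambda}(0)
=\Big(\frac{\gamma_\Lambda(\sigma)}{2\pi}\Big)^{n/2}\Theta_\Lambda\Big(\frac1{2\pi\sigma^2}\Big)
=\Theta_{\Lambda^*}(2\pi\sigma^2).
\end{equation}
In particular $\Theta_\Lambda(\tau)$ decreases and $\tau^{n/2}\Theta_\Lambda(\tau)$ increases with $\tau$. Since $\sum a_i^k\le(\sum a_i)^k$ for non-negative terms and $k\ge1$, we also have
\begin{equation}\label{power}
\epsilon_\Lambda(\sqrt k\,\sigma)\le\epsilon_\Lambda(\sigma)^k,\qquad k\ge1.
\end{equation}

\begin{deft}[R\'enyi flatness factor]
For $\alpha>0$, $\alpha\ne1$, let
\[
D_\alpha(\Lambda,\sigma)=\log V(\Lambda)+\frac1{\alpha-1}\log\int_{\RL}f_{\sigma,\Lambda}^\alpha .
\]
The limiting cases are $D_1(\Lambda,\sigma)=\epsilon^{KL}_\Lambda(\sigma)$ and $D_\infty(\Lambda,\sigma)=\log(1+\epsilon_\Lambda(\sigma))$.
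\end{deft}

This is the R\'enyi divergence of the folded Gaussian from the uniform distribution, so for fixed $\sigma$ it is non-decreasing in $\alpha$. Since $\int_{\RL}f_{\sigma,\Lambda}^2=f_{\sqrt2\sigma,\Lambda}(0)$,
\begin{equation}\label{two}
D_2(\Lambda,\sigma)=D_\infty(\Lambda,\sqrt2\,\sigma).
\end{equation}

We will use the continuous increasing function
\[
c_\alpha=\alpha^{-1/(\alpha-1)},\qquad\text{with}\qquad c_{1/2}=\tfrac14,\quad c_1=\tfrac1e,\quad c_2=\tfrac12,\quad c_\infty=1 .
\]
It arises from the Gaussian integral
\begin{equation}\label{gauss}
\int_{\R^n}f_\sigma^\alpha=\big(2\pi\sigma^2/c_\alpha\big)^{n(1-\alpha)/2},
\end{equation}
which says that the R\'enyi entropy of order $\alpha$ of a Gaussian of variance $c_\alpha\sigma^2$ does not depend on $\alpha$.

\begin{rem}
For fixed $\Lambda$ and $0<\alpha\le\infty$,
\begin{equation}\label{small}
D_\alpha(\Lambda,\sigma)=\log V(\Lambda)-\frac n2\log\frac{2\pi\sigma^2}{c_\alpha}+o(1)\qquad\text{as }\sigma\to0.
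\end{equation}
Indeed, on $\VL$ we have $0\le f_{\sigma,\Lambda}-f_\sigma\le\sum_{\lambda\ne0}f_\sigma(\lambda/2)$, which is exponentially small in $1/\sigma^2$. This proves (\ref{small}) for $\alpha\neq1$, and the case $\alpha=1$ follows by monotonicity in $\alpha$.
\end{rem}

\section{Comparison of flatness factors}\label{sec:main}

The following theorem is the main result of the paper.

\begin{theorem}\label{main}
For every lattice $\Lambda$ and every $\sigma>0$, the function
\[
\alpha\longmapsto D_\alpha\big(\Lambda,\sqrt{c_\alpha}\,\sigma\big)
\]
is non-increasing on $(0,2]$, and its value at $\alpha=2$ is $\log(1+\epsilon_\Lambda(\sigma))$. Consequently, for $\alpha<\beta$ in $(0,2]\cup\{\infty\}$,
\begin{equation}\label{pair}
D_\beta\Big(\Lambda,\sqrt{c_\beta/c_\alpha}\;\sigma\Big)\le D_\alpha(\Lambda,\sigma).
\end{equation}
There is no lattice for which (\ref{pair}) holds for all $\sigma$ with a constant smaller than $c_\beta/c_\alpha$.
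\end{theorem}

Before giving the proof, we translate this statement into the usual flatness factors.

\begin{theorem}\label{flat}
\begin{enumerate}
\item The inequalities (\ref{intro}) hold for every $\Lambda$ and $\sigma$, and neither $\sqrt e$ nor $\sqrt2$ can be improved.
\item For every $\Lambda$, $\sigma$ and $0<\alpha<1$,
\begin{equation}\label{L1}
1+\epsilon_\Lambda\big(\sigma/\sqrt{c_\alpha}\big)\le\big(1-\tfrac12\epsilon^1_\Lambda(\sigma)\big)^{-1/(1-\alpha)}.
\end{equation}
Here $1/c_\alpha$ takes every value larger than $e$.
\item Let $\rho(\varepsilon)$ be the supremum of $\eta_\varepsilon(\Lambda)/\eta^1_\varepsilon(\Lambda)$ over all lattices in all dimensions. Then $\sqrt e\le\rho(\varepsilon)\le\sqrt{12}$ for $\varepsilon\le\frac12$, and $\rho(\varepsilon)\to\sqrt e$ as $\varepsilon\to0$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) The first inequality and its optimality are the case $(\alpha,\beta)=(1,\infty)$ of Theorem \ref{main}. The second follows from $D_1\le D_2$ and (\ref{two}). It is optimal because $\epsilon^{KL}_{\mathbb Z}(\sigma)\sim e^{-4\pi^2\sigma^2}$ and $\epsilon_{\mathbb Z}(\sigma)\sim2e^{-2\pi^2\sigma^2}$ as $\sigma\to\infty$.

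2) The inequality $x^\alpha\ge\min(x,1)$, applied to $x=V(\Lambda)f_{\sigma,\Lambda}$ and averaged over $\RL$, gives
\[
e^{(\alpha-1)D_\alpha(\Lambda,\sigma)}\ge1-\tfrac12\epsilon^1_\Lambda(\sigma).
\]
Now use (\ref{pair}) with $\beta=\infty$.

3) Let $\sigma=\eta^1_\varepsilon(\Lambda)$. By (\ref{L1}) and (\ref{power}), we have $\eta_\varepsilon(\Lambda)\le\sqrt{k/c_\alpha}\,\sigma$ as soon as
\[
\big((1-\varepsilon/2)^{-1/(1-\alpha)}-1\big)^k\le\varepsilon .
\]
For $\alpha=\frac12$, $k=3$ and $\varepsilon\le\frac12$, the left side is at most $(14\varepsilon/9)^3\le\varepsilon$, which gives $\sqrt{12}$. For any fixed $\alpha<1$ and $k>1$ the condition holds when $\varepsilon$ is small, so $\limsup_{\varepsilon\to0}\rho(\varepsilon)\le\sqrt e$.

For the lower bound, fix $\gamma<2\pi e$. By \cite[Theorem 1]{LLB} there are lattices of growing dimension with $\gamma_\Lambda(\sigma)=\gamma$ and $\epsilon^1_\Lambda(\sigma)\to0$. They eventually satisfy $\eta^1_\varepsilon(\Lambda)^2\le V(\Lambda)^{2/n}/\gamma$. On the other hand, (\ref{poisson}) and $\Theta_\Lambda\ge1$ give $\eta_\varepsilon(\Lambda)^2\ge V(\Lambda)^{2/n}(1+\varepsilon)^{-2/n}/2\pi$. Hence $\rho(\varepsilon)^2\ge\gamma/2\pi$.
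\end{IEEEproof}

The rest of this section is devoted to the proof of Theorem \ref{main}. Raising the order increases $D_\alpha$ at a rate given by a relative entropy, while raising the variance decreases it at a rate given by a Fisher information. We must compare these two rates with the constant that is exact for an unfolded Gaussian.

\subsection{Reduction to an entropy inequality}

Fix $\Lambda$, $\sigma$ and $\alpha$, and write
\[
f=f_{\sigma,\Lambda},\qquad g=\frac{f^\alpha}{\int_{\RL}f^\alpha},\qquad s=\nabla\log f,\qquad J=\int_{\RL}\norm{s}^2g .
\]
We regard $f$ and $g$ as probability densities on $\RL$. The vector field $s$ is smooth, odd and periodic, and therefore bounded and Lipschitz.

\begin{prop}\label{lsi}
For $0<\alpha\le2$,
\begin{equation}\label{eq:lsi}
\D(g\|f)\le\frac{\sigma^2}{2}\,(\alpha\log\alpha-\alpha+1)\,J .
\end{equation}
\end{prop}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
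Use the variance $t$ as a variable, and let $F(\alpha,t)=\log\int_{\RL}f^\alpha$ with $f=f_{\sqrt t,\Lambda}$. This function is smooth on $(0,\infty)^2$ and vanishes at $\alpha=1$. Hence $D(\alpha,t)=\log V(\Lambda)+F(\alpha,t)/(\alpha-1)$ is smooth, including at $\alpha=1$. Let $\alpha\ne1$. Since $\D(g\|f)=(\alpha-1)\partial_\alpha F-F$,
\[
\partial_\alpha D=\frac{\D(g\|f)}{(\alpha-1)^2}.
\]
The heat equation $\partial_tf=\frac12\Delta f$ and an integration by parts on $\R^n/\Lambda$ give $\partial_tF=-\frac12\alpha(\alpha-1)J$, that is,
\[
\partial_tD=-\frac\alpha2J.
\]
Along the curve $t(\alpha)=c_\alpha\sigma^2$ we have
\[
t'(\alpha)=t(\alpha)\,\frac{\alpha\log\alpha-\alpha+1}{\alpha(\alpha-1)^2}.
\]
Therefore, for $\alpha\le2$,
\[
\frac{d}{d\alpha}D(\alpha,t(\alpha))=\frac1{(\alpha-1)^2}\Big(\D(g\|f)-\frac{t(\alpha)}2(\alpha\log\alpha-\alpha+1)J\Big)\le0
\]
by Proposition \ref{lsi} applied at variance $t(\alpha)$. The value at $\alpha=2$ is given by (\ref{two}), and (\ref{pair}) follows by rescaling $\sigma$. Finally, by (\ref{small}), $D_\beta(\Lambda,\sqrt\kappa\,\sigma)-D_\alpha(\Lambda,\sigma)$ tends to $\frac n2\log\frac{c_\beta}{\kappa c_\alpha}$ as $\sigma\to0$. This limit is positive when $\kappa<c_\beta/c_\alpha$.
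\end{IEEEproof}

\subsection{Conditioning on a second point of the coset}

Both sides of (\ref{eq:lsi}) are unchanged when $\Lambda$ and $\sigma$ are scaled together, so we assume $\sigma=1$ until the end of this section. We lift $g$ to $\R^n$ by taking a random vector $\Z$ with density
\begin{equation}\label{lift}
p(z)=\frac{f_1(z)f(z)^{\alpha-1}}{\int_{\RL}f^\alpha}.
\end{equation}
Summing over a coset shows that $\Z\bmod\Lambda$ has density $g$. Moreover $p/f_1=g/f$ is periodic, so
\begin{equation}\label{lifted}
\D(g\|f)=\D(p\|f_1),\qquad J=\E\norm{s(\Z)}^2 .
\end{equation}
Given $\Z=z$, we draw a lattice point $\Lr$ according to
\[
\mathbb P\{\Lr=\lambda\mid\Z=z\}=\frac{f_1(z-\lambda)}{f(z)} .
\]
This is the randomized rounding that is used for quantization in \cite{LLB}. Given their common coset, $\Z$ and $\Z-\Lr$ are independent and identically distributed.

\begin{lem}\label{key}
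Let $0<\alpha\le2$ and $\lambda\in\Lambda$. The conditional density of $\Z$ given $\Lr=\lambda$ has the form $e^{-U_\lambda}$ with $\nabla^2U_\lambda\succeq\alpha I_n$. Furthermore $\E[s(\Z)\mid\Lr=\lambda]=0$.
\end{lem}

\begin{IEEEproof}
The conditional density is proportional to $f_1(z)f_1(z-\lambda)f(z)^{\alpha-2}$. Up to an additive constant,
\[
U_\lambda(z)=\tfrac12\norm z^2+\tfrac12\norm{z-\lambda}^2+(2-\alpha)\log f(z).
\]
The function $f(z)e^{\norm z^2/2}$ is a positive combination of exponentials of linear forms, so it is log-convex. Thus $\nabla^2\log f\succeq-I_n$. Since $2-\alpha\ge0$, we obtain
\[
\nabla^2U_\lambda\succeq2I_n-(2-\alpha)I_n=\alpha I_n.
\]
As $f$ is even and periodic, $f(\lambda-z)=f(z)$ and $s(\lambda-z)=-s(z)$. The reflection $z\mapsto\lambda-z$ therefore preserves $U_\lambda$ and changes the sign of $s$, which proves the second claim.
\end{IEEEproof}

\subsection{Proof of the entropy inequality}

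We need two facts about Gaussian channels. The first is a form of de Bruijn's identity \cite{BGL}. The second is a known bound on maximal correlation; see \cite{KO} for a version under a Poincar\'e inequality. Both are proved in the Appendix for completeness. For $r>0$, write $\Z_r=\Z+\sqrt r\,\W$.

\begin{lem}\label{debruijn}
Let $\Z$ have density $p=wf_1$, where $\log w$ is smooth and bounded, with bounded derivatives. Then
\[
\D(p\|f_1)=\frac12\int_0^\infty\E\norm{\E[\nabla\log w(\Z)\mid\Z_r]}^2\frac{dr}{(1+r)^2}.
\]
\end{lem}

\begin{lem}\label{maxcorr}
Let $\Z$ have a smooth density $e^{-U}$ with $\nabla^2U\succeq\alpha I_n$, where $\alpha>0$. If $\varphi:\R^n\to\R$ is bounded and Lipschitz and $\E\varphi(\Z)=0$, then
\[
\E\big(\E[\varphi(\Z)\mid\Z_r]\big)^2\le\frac{\E\varphi(\Z)^2}{1+\alpha r}.
\]
\end{lem}

\begin{IEEEproof}[Proof of Proposition \ref{lsi}]
The case $\alpha=1$ is trivial, so let $\alpha\neq1$. By Lemma \ref{key}, we may apply Lemma \ref{maxcorr} to each coordinate of $s$ under the conditional law of $\Z$ given $\Lr=\lambda$. We sum over the coordinates and average over $\lambda$. Together with Jensen's inequality, this gives
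\begin{equation}\label{decay}
\E\norm{\E[s(\Z)\mid\Z_r]}^2\le\E\norm{\E[s(\Z)\mid\Z_r,\Lr]}^2\le\frac J{1+\alpha r}.
\end{equation}
For the density (\ref{lift}), the function $\log w$ is smooth and periodic, and $\nabla\log w=(\alpha-1)s$. By (\ref{lifted}), Lemma \ref{debruijn} and (\ref{decay}),
\[
\D(g\|f)\le\frac J2\int_0^\infty\frac{(\alpha-1)^2\,dr}{(1+r)^2(1+\alpha r)}.
\]
The integrand equals $\frac{1-\alpha}{(1+r)^2}-\frac\alpha{1+r}+\frac{\alpha^2}{1+\alpha r}$, so the integral is $1-\alpha+\alpha\log\alpha$.
\end{IEEEproof}

\begin{rem}
The Gaussian logarithmic Sobolev inequality gives (\ref{eq:lsi}) with $(\alpha-1)^2$ in place of $\alpha\log\alpha-\alpha+1$, and leads to the constant $4$ in place of $e$. That is not enough for the results on good lattices and on lattice decoding below, which need the exact threshold.
\end{rem}

\section{Applications}\label{sec:app}

\subsection{Theta series of good lattices}

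Let $P_e(\Lambda,\sigma)=\mathbb P\{\sigma\W\notin\VL\}$, and let $G(\Lambda)$ be the normalized second moment of $\VL$. We first restate Theorem \ref{main} in terms of these two quantities.

\begin{lem}\label{primal}
For every lattice $\Lambda$, every $\sigma>0$ and $0<\alpha<1$,
\begin{equation}\label{Pe}
\Theta_\Lambda\Big(\frac1{2\pi\kappa\sigma^2}\Big)\le\big(1-P_e(\Lambda,\sigma)\big)^{-1/(1-\alpha)},\qquad\kappa=\frac\alpha{c_\alpha},
\end{equation}
and $\kappa$ increases to $e$ as $\alpha\to1$. Moreover, if $V(\Lambda)=1$ and $\delta=\log(2\pi eG(\Lambda))$, then
\begin{equation}\label{nsm}
\log\Theta_\Lambda(1)\le\frac n2\big(\delta+\sqrt{2\delta}\big).
\end{equation}
\end{lem}

\begin{IEEEproof}
By (\ref{poisson}) and (\ref{pair}) with $\beta=\infty$, and because $f_{a,\Lambda}\ge f_a$, for every $a>0$ we have
\begin{equation}\label{both}
\log\Theta_\Lambda\Big(\frac{c_\alpha}{2\pi a^2}\Big)\le\frac n2\log\frac{2\pi a^2}{c_\alpha}-\frac1{1-\alpha}\log\int_{\VL}f_a^\alpha .
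\end{equation}
Take $a^2=\alpha\sigma^2$. Then $f_a^\alpha$ is proportional to $f_\sigma$, so the last integral is $(1-P_e(\Lambda,\sigma))\int_{\R^n}f_a^\alpha$. Using (\ref{gauss}) we get (\ref{Pe}).

Now let $V(\Lambda)=1$ and $a^2=G(\Lambda)$, and recall that $\delta>0$. By Jensen's inequality,
\[
\log\int_{\VL}f_a^\alpha\ge\alpha\int_{\VL}\log f_a=-\alpha n\delta/2.
\]
Since $c_\alpha/(2\pi a^2)=ec_\alpha e^{-\delta}\le1$, the bound (\ref{both}) yields
\[
\frac2n\log\Theta_\Lambda(1)\le\delta+\log\frac1{ec_\alpha}+\frac{\alpha\delta}{1-\alpha}\le\delta+\frac{1-\alpha}{2\alpha}+\frac{\alpha\delta}{1-\alpha}.
\]
In the second step we used $\log x\le\frac12(x-1/x)$ for $x=1/\alpha$. Choosing $\alpha/(1-\alpha)=1/\sqrt{2\delta}$ proves (\ref{nsm}).
\end{IEEEproof}

The limit $\alpha\to0$ of (\ref{Pe}), in which $\kappa=1$, is the lower bound of \cite[Lemma 3.4]{CDLP}.

Consider a sequence of lattices of growing dimension, scaled to have volume one. We call it \emph{$L^1$-good} if $\epsilon^1_\Lambda(\sigma)\to0$ for all $\sigma^2>1/(2\pi e)$. This includes the $L^1$ secrecy-good sequences of \cite{LLB}, for which a rate of decay is also required. As usual, the sequence is \emph{AWGN-good} if $P_e(\Lambda,\sigma)\to0$ for all $\sigma^2<1/(2\pi e)$, and \emph{quantization-good} if $G(\Lambda)\to1/(2\pi e)$.

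\begin{theorem}\label{good}
Let $\Lambda=\Lambda^{(n)}$ be a sequence of lattices of volume one.
\begin{enumerate}
\item If it is $L^1$-good, then $\epsilon_\Lambda(\sigma)\to0$ for all $\sigma^2>1/(2\pi)$.
\item If it is AWGN-good, then $\epsilon_{\Lambda^*}(\sigma)\to0$ for all $\sigma^2>1/(2\pi)$.
\item If it is $L^1$-good, AWGN-good or quantization-good, then uniformly in $\tau>0$
\[
\max(1,\tau^{-n/2})\le\Theta_\Lambda(\tau),\ \Theta_{\Lambda^*}(\tau)\le e^{o(n)}\max(1,\tau^{-n/2}).
\]
The lower bound holds for every lattice of volume one.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For 1), choose $\alpha<1$ with $c_\alpha\sigma^2>1/(2\pi e)$ and apply (\ref{L1}) at $\sqrt{c_\alpha}\,\sigma$.

For 2), let $\tau=2\pi\sigma^2>1$, and choose $\alpha$ so that $\kappa\tau>e$. Apply (\ref{Pe}) at the noise variance $1/(2\pi\kappa\tau)<1/(2\pi e)$. This gives $1+\epsilon_{\Lambda^*}(\sigma)=\Theta_\Lambda(\tau)\to1$.

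For 3), the identity $\tau^{n/2}\Theta_\Lambda(\tau)=\Theta_{\Lambda^*}(1/\tau)$ shows that $\Theta_\Lambda(\tau)/\max(1,\tau^{-n/2})$ is at least one and is largest at $\tau=1$. Also $\Theta_\Lambda(1)=\Theta_{\Lambda^*}(1)$, so it suffices to show that this number is $e^{o(n)}$. In the quantization-good case this is (\ref{nsm}). In the AWGN-good case, $\Theta_\Lambda(1)\le\tau^{n/2}\Theta_\Lambda(\tau)=\tau^{n/2}(1+o(1))$ for every $\tau>1$. In the $L^1$-good case the same argument applies to $\Lambda^*$, by 1).
\end{IEEEproof}

\begin{rem}
The range of $\sigma$ in 1) and 2) corresponds to all VNRs below $2\pi$, and by (\ref{poisson}) no lattice does better. The $L^\infty$ flatness factor inherits the rate of decay of $\epsilon^1_\Lambda$ or $P_e$, so it is exponentially small, as required in \cite{LLBS}, whenever these are. Theorem \ref{good} applies for instance to the AWGN-good polar lattices of \cite{LYLW}, without any count of their short vectors.
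\end{rem}

\subsection{Randomness extraction from non-Gaussian sources}

Privacy amplification in \cite{LLB} reduces Alice's observation modulo a lattice, and uses the fact that it is Gaussian given Eve's observation. Theorem \ref{main} shows that any lattice that works for the Gaussian source is robust to a change of source.

\begin{theorem}\label{extract}
Let $\X\in\R^n$ and $\Y$ be arbitrary random variables, let $\bar\X=\X\bmod\RL$, and for a function $m$ let
\[
\Delta=\E_{\Y}\,\D\big(p_{\X|\Y}\,\big\|\,f_\sigma(\cdot-m(\Y))\big)<\infty.
\]
Then for $1<\alpha\le2$,
\begin{equation}\label{eq:extract}
\log V(\Lambda)-h(\bar\X\mid\Y)\le\epsilon^{KL}_\Lambda\Big(\frac\sigma{\sqrt{ec_\alpha}}\Big)+\frac\alpha{\alpha-1}\,\Delta .
\end{equation}
For each $\alpha$, the coefficient of $\Delta$ is optimal.
\end{theorem}

The left side is the sum of the leakage $\mathbb I(\bar\X;\Y)$ and of the divergence of $\bar\X$ from uniformity. For example, giving up $\frac12\log\frac e2\approx0.15$ nats per dimension limits the effect of any mismatch to $2\Delta$.

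\begin{IEEEproof}
By conditioning on $\Y$ and translating, we may assume that $\Y$ is constant and $m=0$. Let $q$ be the density of $\bar\X$, $f=f_{\sigma,\Lambda}$ and $V=V(\Lambda)$. The left side of (\ref{eq:extract}) equals $\D(q\|f)+\int q\log(Vf)$. The variational formula for the KL divergence gives
\[
(\alpha-1)\int q\log(Vf)\le\D(q\|f)+\log\int f\,(Vf)^{\alpha-1}=\D(q\|f)+(\alpha-1)D_\alpha(\Lambda,\sigma).
\]
We have $\D(q\|f)\le\Delta$ by data processing, and $D_\alpha(\Lambda,\sigma)\le D_1(\Lambda,\sigma/\sqrt{ec_\alpha})$ by (\ref{pair}). This proves (\ref{eq:extract}).

For optimality, let $\X$ be Gaussian with variance $\sigma^2/\alpha$, so that $\Delta=\frac n2(\log\alpha-1+1/\alpha)>0$. By (\ref{small}), as $\sigma\to0$ the left side of (\ref{eq:extract}) minus the flatness factor tends to $\frac n2\log\frac\alpha{ec_\alpha}=\frac\alpha{\alpha-1}\Delta$.
\end{IEEEproof}

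\subsection{Leakage of a pair of nested lattices}

Let $\Lambda'\subset\Lambda$, let $\M$ be uniform on $\Lambda/\Lambda'$ and let $\Y=(\M+\sigma\W)\bmod\Lambda'$. The leakage $\mathbb I(\M;\Y)$ is a difference of two KL flatness factors, so it cannot be estimated from (\ref{intro}) when both are large. A separate argument shows that it is still governed by theta series, but that the constant $e$ must be replaced by $4$.

\begin{prop}\label{nested}
Let $\ell(\sigma)=\log\frac{1+\epsilon_{\Lambda'}(\sigma)}{1+\epsilon_\Lambda(\sigma)}$. Then $\ell(2\sigma)\le\mathbb I(\M;\Y)\le\ell(\sigma)$, and the factor $2$ cannot be reduced.
\end{prop}

\begin{IEEEproof}
Let $f=f_{\sigma,\Lambda'}$, let $c$ range over $\Lambda/\Lambda'$, and let all integrals be over $\mathcal R(\Lambda')$. By (\ref{poisson}), the claim is equivalent to
\[
\log\sum_c\frac{f(c)}{f(0)}\le\mathbb H(\M\mid\Y)\le\log\sum_c\frac{f_{2\sigma,\Lambda'}(c)}{f_{2\sigma,\Lambda'}(0)} .
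\]
The inequality of \cite{RS17} states that $f(z)^2f(c)^2\le f(0)^2f(z+c)f(z-c)$. It implies $f(z+c)+f(z-c)\ge2f(z)f(c)/f(0)$. Inserting this in $\mathbb H(\M\mid\Y)=\int f(z)\log\sum_c\frac{f(z+c)}{f(z)}\,dz$ gives the lower bound.

For the upper bound, two applications of Jensen's inequality give
\begin{equation}\label{bhatt}
\mathbb H(\M\mid\Y)\le\log\E\Big(\sum_c\sqrt{p_{\M|\Y}(c\mid\Y)}\Big)^2=\log\sum_c\int\sqrt{f(z)f(z+c)}\,dz .
\end{equation}
Let $\tilde f=f_{\sqrt2\sigma,\Lambda'}$. Summing $f_{\sqrt2\sigma}(z-x)f_{\sqrt2\sigma}(z-y)=f_{2\sigma}(x-y)f_\sigma(z-\frac{x+y}2)$ over $x,y\in\Lambda'$, we find
\[
\tilde f(z)^2=\sum_{\lambda\in\Lambda'}f_{2\sigma}(\lambda)f(z-\lambda/2).
\]
By the Cauchy-Schwarz inequality, $\tilde f(z)\tilde f(z+c)\ge\sum_\lambda f_{2\sigma}(\lambda)\sqrt{f(z-\lambda/2)f(z+c-\lambda/2)}$. Integrating in $z$ gives
\[
f_{2\sigma,\Lambda'}(c)\ge f_{2\sigma,\Lambda'}(0)\int\sqrt{f(z)f(z+c)}\,dz,
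\]
and we conclude with (\ref{bhatt}).

Finally, take $\Lambda=\mathbb Z$, $\Lambda'=2\mathbb Z$ and $\sigma\to0$. Then $\mathbb H(\M\mid\Y)$ is at least the minimal error probability, which is $e^{-(1+o(1))/8\sigma^2}$, while $\log2-\ell(a\sigma)=e^{-(1+o(1))/2a^2\sigma^2}$. So $\ell(a\sigma)\le\mathbb I(\M;\Y)$ requires $a\ge2$.
\end{IEEEproof}

\subsection{Capacity under lattice decoding}

Consider the Gaussian channel with noise variance $\sigma^2$ and power $P$, and let $A=P/\sigma^2$. A code is any finite subset $\mathcal C$ of a translated lattice $\Lambda+u$, with equiprobable codewords of average squared norm at most $nP$. The \emph{unscaled lattice decoder} returns the point of $\Lambda+u$ that is nearest to the channel output, so its error probability is $P_e(\Lambda,\sigma)$.

\begin{theorem}\label{capacity}
The supremum of the rates achievable with vanishing error probability under unscaled lattice decoding is
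\[
C_L(A)=\begin{cases}A/(2e),&0<A\le e,\\[2pt] \frac12\log A,&A\ge e.\end{cases}
\]
At any fixed larger rate the error probability tends to one.
\end{theorem}

\begin{IEEEproof}
Suppose that $P_e$ stays bounded away from one along a subsequence. Fix $\alpha<1$, and let $\kappa=\alpha/c_\alpha$ and $t=\max(P,\kappa\sigma^2)$. By Jensen's inequality and the maximality of $f_{\sqrt t,\Lambda}$ at the origin,
\[
|\mathcal C|\,e^{-nP/2t}\le\sum_{x\in\Lambda+u}e^{-\norm x^2/2t}\le\Theta_\Lambda\Big(\frac1{2\pi t}\Big)\le\Big(\frac t{\kappa\sigma^2}\Big)^{n/2}\Theta_\Lambda\Big(\frac1{2\pi\kappa\sigma^2}\Big).
\]
The last theta series is bounded, by (\ref{Pe}). The rate is thus asymptotically at most $\frac P{2t}+\frac12\log\frac t{\kappa\sigma^2}$, which tends to $C_L(A)$ as $\kappa\to e$.

For $A\ge e$ we recall the classical achievability argument \cite{Loeliger}. Take AWGN-good lattices with VNR slightly above $2\pi e$. On average over $u$, the number of points of $\Lambda+u$ in the ball of radius $\sqrt{nP}$ is the volume of this ball divided by $V(\Lambda)$. This gives rates arbitrarily close to $\frac12\log A$.

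For $A<e$, use such a code with power $e\sigma^2$ on $k=\lfloor nA/e\rfloor$ coordinates. On the other coordinates send zero and use the lattice $(n\mathbb Z)^{n-k}$, whose error probability vanishes. The rate approaches $\frac Ae\cdot\frac12$.
\end{IEEEproof}

\subsection{The smoothing parameter problem}

An instance of $\gamma$-$\mathrm{GapSPP}_\varepsilon$ is a rational basis $B$ of a lattice $\Lambda$ \cite{CDLP}. With $\sigma_0=1/\sqrt{2\pi}$, it is a YES instance if $\epsilon_\Lambda(\sigma_0)\le\varepsilon$, and a NO instance if $\epsilon_\Lambda(\gamma\sigma_0)>\varepsilon$.

\begin{theorem}\label{niszk}
Let $\gamma>\sqrt{e/2}$ be a constant, and let $\varepsilon=\varepsilon(n)$ be efficiently computable with $1/\mathrm{poly}(n)\le\varepsilon\le\frac12$. Then $\gamma$-$\mathrm{GapSPP}_\varepsilon$ belongs to NISZK.
\end{theorem}

\begin{IEEEproof}
We reduce to Entropy Approximation, which is complete for NISZK \cite{GSV}. Its input is a sampling circuit and an integer $j$. The entropy of the output is at least $j+1$ bits on YES instances and at most $j-1$ bits on NO instances.

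Let $\sigma=\sigma_0/\sqrt2$ and $k=2\gamma^2/e>1$. By (\ref{intro}) and (\ref{power}), we have $\epsilon^{KL}_\Lambda(\sigma)\le\log(1+\varepsilon)$ on YES instances and $\epsilon^{KL}_\Lambda(\sigma)\ge\log(1+\varepsilon^{1/k})$ on NO instances. The gap between these values is $\Omega(\varepsilon)$.

It remains to discretize. Let $\K=\lfloor2^b(B^{-1}\sigma\W\bmod1)\rfloor$, coordinatewise, and let $d$ be the sum of the lengths of the basis vectors. The cells of this quantizer have diameter at most $2^{-b}d$. The function $v=-\log f_{\sigma,\Lambda}$ satisfies $\nabla^2v\preceq\sigma^{-2}I_n$ and is minimal on $\Lambda$. Hence $v-\min v\le d^2/2\sigma^2$ and
\[
\norm{\nabla v}^2\le2\sigma^{-2}(v-\min v)\le d^2/\sigma^4.
\]
So $v$ varies by at most $2^{-b}d^2/\sigma^2$ on each cell, and
\[
\big|nb\log2-\mathbb H(\K)-\epsilon^{KL}_\Lambda(\sigma)\big|\le2^{-b}d^2/\sigma^2 .
\]
This is exponentially small for some $b$ polynomial in the input length. By generating $\W$ to polynomially many bits, a circuit of polynomial size samples $\K$ up to an exponentially small variational distance, which changes the entropy by a negligible amount. Polynomially many independent copies then amplify the entropy gap to the required size.
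\end{IEEEproof}

It is asked in \cite{CDLP} whether $(2+o(1))$-GapSPP is SZK-complete. For $\varepsilon$ as above, Theorem \ref{niszk} shows that completeness under Karp reductions would imply $\mathrm{SZK}=\mathrm{NISZK}$.

\section{Conclusions and perspectives}\label{sec:concl}

We have shown that the factor $e$ between the $L^1$ and $L^\infty$ thresholds of random lattices is the largest that any lattice can exhibit. The theta series, which was known to give sufficient conditions for secrecy and reliability, therefore also gives necessary conditions that are sharp at capacity.

Theorem \ref{main} does not cover the orders $2<\alpha<\infty$, where the convexity in Lemma \ref{key} is lost. The function in that theorem takes the same value at $\alpha=2$ and at $\alpha=\infty$, and we do not know whether it stays below this value in between. If it does, Theorem \ref{extract} extends to every $\alpha>1$. We have also not determined the best constant in the upper bound of Proposition \ref{nested}; the case of a single lattice suggests that $\ell(\sigma)$ might be replaced by $\ell(\sqrt2\,\sigma)$. Finally, it would be interesting to know whether the complexity of GapSPP really changes at the factor $\sqrt{e/2}$.

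\appendices

\section{Proof of Lemma \ref{debruijn}}

The density of $\Z_r$ is $p_r=w_rf_{\sqrt{1+r}}$, where
\[
w_r(y)=\E\,w\Big(\frac y{1+r}+\sqrt{\frac r{1+r}}\,\W\Big).
\]
The conditional law of $\Z$ given $\Z_r=y$ is the Gaussian law appearing in this formula, reweighted by $w$. Differentiating under the expectation therefore gives
\[
\nabla\log w_r(y)=\frac1{1+r}\,\E[\nabla\log w(\Z)\mid\Z_r=y].
\]
Both $p_r$ and $f_{\sqrt{1+r}}$ solve the heat equation in $r$. An integration by parts, justified by the bounds on $w$ and its derivatives, yields
\[
\frac d{dr}\D\big(p_r\|f_{\sqrt{1+r}}\big)=-\frac12\,\E\norm{\nabla\log w_r(\Z_r)}^2 .
\]
By dominated convergence, this divergence tends to $\D(p\|f_1)$ as $r\to0$. It tends to zero as $r\to\infty$, because $w_r(\sqrt{1+r}\,x)\to\E w(\W)=1$ boundedly. Integrating over $r$ proves the lemma.\hfill\IEEEQED

\section{Proof of Lemma \ref{maxcorr}}

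We use the Brascamp-Lieb inequality \cite{BL} in the following form: under a density $e^{-U}$ with $\nabla^2U\succeq aI_n$, every Lipschitz function $\psi$ has variance at most $\mathrm{Lip}(\psi)^2/a$.

Let $\xi=1/(1+\alpha r)$ and $S\psi(y)=\E[\psi(\Z)\mid\Z_r=y]$. The conditional law of $\Z$ given $\Z_r=y$ satisfies the above hypothesis with $a=\alpha+1/r$. For a unit vector $u$ and a bounded Lipschitz function $\psi$, the Cauchy-Schwarz inequality then gives
\[
|\partial_uS\psi(y)|=\frac1r\big|\mathrm{Cov}\big(\psi(\Z),\langle u,\Z\rangle\mid\Z_r=y\big)\big|\le\frac{\mathrm{Lip}(\psi)}{r(\alpha+1/r)}=\xi\,\mathrm{Lip}(\psi).
\]
Let $T\psi(z)=\E\,S\psi(z+\sqrt r\,\W)$. Then $T=S^*S$ is a positive semidefinite contraction on $L^2(e^{-U})$ that preserves means, and $\mathrm{Lip}(T\psi)\le\xi\,\mathrm{Lip}(\psi)$. Since $T^k\varphi$ has mean zero, the Brascamp-Lieb inequality gives $\norm{T^k\varphi}_2\le\xi^k\mathrm{Lip}(\varphi)/\sqrt\alpha$.

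We may assume that $\norm\varphi_2=1$. Jensen's inequality for the spectral measure of $\varphi$ gives
\[
\langle\varphi,T\varphi\rangle^k\le\langle\varphi,T^k\varphi\rangle\le\xi^k\,\mathrm{Lip}(\varphi)/\sqrt\alpha .
\]
Taking $k$-th roots and letting $k\to\infty$, we obtain $\E(S\varphi(\Z_r))^2=\langle\varphi,T\varphi\rangle\le\xi$.\hfill\IEEEQED

\end{document}
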